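# Arbitrary Bias with Fixed Attractors: Universality and Hardness of Basins in Acyclic Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial threshold-linear network (CTLN) on a directed acyclic graph (DAG) has one attractor for each sink. It models a decision circuit whose choices are fixed and whose biases are its basins of attraction. Sadiq asked how the rest of the graph shapes these basins and proposed three measures of bias. We study all three, with the network parameters $\varepsilon,\delta,\theta$ held fixed.

Our main theorem is that the full basins are universal. Take any DAG and any measurable rule that selects a sink from the initial rates of its non-sink neurons. One can add neurons, without changing the fixed points, so that the network obeys the rule on all but an arbitrarily small fraction of a cube of initial conditions. Every pattern of decoy effects can likewise be approximated. With two sinks and $n$ neurons, basin volume is NP-hard to approximate within a factor $2^{n^{1-\rho}}$, for every fixed $\rho>0$.

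Near the saddle supported on all sinks, in contrast, we determine the basins exactly. Finally, when $(\varepsilon+\delta)/(1+\delta)\le 1/2$, which includes the standard parameters, predicting the attractor reached from the balanced state is PosSLP-hard, even with two sinks and in-degree at most two.

# Chapter 1 | Introduction

People offered two products may change their preference when a third, which nobody wants, is placed beside them [1]. The outcomes that actually occur stay the same, but their frequencies move. In an attractor model of choice, the outcomes are stable fixed points and their frequencies reflect the sizes of the basins. Starting from this decoy effect, Sadiq's dissertation [2] studies how connectivity can reshape basins while leaving attractors in place. We ask how far this can go.

**Question:** Once the attractors of a circuit are fixed, which biases can its wiring produce, and can the bias be read from the wiring?

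## 1.1 DAG CTLNs as Decision Circuits

The CTLN of a simple directed graph $G$ on $n$ vertices is

$$\dot x_i=-x_i+\Big[\sum_jW_{ij}x_j+\theta\Big]_+,\qquad 
W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise.}\end{cases}$$

We fix $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$, take $x(0)\ge0$, and write

$$a=1+\delta,\qquad \gamma=\frac{\varepsilon+\delta}{1+\delta}\in(0,1).$$

Implied constants may depend on $\varepsilon$ and $\delta$.

Let $G$ be a DAG with sinks $1,\dots,k$, where $k\ge2$. There is exactly one fixed point supported on each nonempty set of sinks, and there are no others. The stable ones are $\theta e_1,\dots,\theta e_k$ [3]. Lienkaemper proved that every trajectory converges to a fixed point [4]. Let $\mathcal B_i$ be the basin of $\theta e_i$.

**Definition 1.** An **extension** of a DAG $G_0$ is a DAG that contains $G_0$ as an induced subgraph and has the same sinks.

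An extension has the same fixed points as $G_0$, with the new neurons at rate zero.

## 1.2 Three Ways to Measure Bias

The following measures come from [2].

- The **global bias** is $\mathcal F_i=\lim_{B\to\infty}B^{-n}\operatorname{vol}(\mathcal B_i\cap[0,B]^n)$.
- The **local bias** $\mathcal L_i$ is the fraction occupied by $\mathcal B_i$ in the nonnegative part of a small ball around the saddle $x^*$ supported on all sinks.
- The **balanced state** $x_{bs}$ solves $Wx+\theta\mathbf 1=0$, and the circuit favors the attractor reached from it. The CTLN is **balanced** if $x_{bs}\ge0$.

Sadiq computed the basins of two-neuron competitive networks. For larger DAGs he found a numerical correlation between local bias and sink in-degree. He also gave a rule for predicting the outcome of the balanced state, correct in about 92% of its predictions on the graphs tested, and asked for a better one. The full basins in higher dimensions were left open. More recently, He and Li obtained inner approximations to basins, including separating hyperplanes for symmetric chain networks [5].

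Recurrent networks with freely chosen real weights approximate arbitrary dynamics on bounded time intervals [6], and attraction radii of binary Hopfield networks are hard to compute [7]. Those results do not apply here. A DAG CTLN has two synaptic strengths, both inhibitory, a single external input, and a completely prescribed set of fixed points.

## 1.3 Summary of Results

Chapter 2 rewrites the dynamics as a race between increasing potentials and one common level of inhibition. Chapter 3 uses this to find the local basins. Chapter 4 programs the race to prove universality and hardness for the full basins. Chapter 5 shows that the balanced state trajectory can perform integer arithmetic.

### Major Original Contributions

- Theorem 1 gives the local basins of every DAG CTLN. With two sinks, the sink of larger in-degree has the larger local basin.
- Theorem 2 is the main result. Up to arbitrarily small measure, an extension can impose any decision rule on the initial rates of the original non-sinks. The local bias can be approximately prescribed at the same time. Corollary 2 gives arbitrary decoy effects.
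- Theorem 3 shows that $\mathcal F_1$ is NP-hard to approximate within $2^{n^{1-\rho}}$. A factor $2^{O(n\log n)}$ is trivial.
- Theorem 4 shows that exact prediction is PosSLP-hard from the balanced state when $\gamma\le1/2$, and from the state $x=0$ for all parameters.

# Chapter 2 | Potentials and the Inhibition Level

For a vector $x$, put $V_i(x)=x_i+\gamma\sum_{j\to i}x_j$. For a set $A$ of neurons, put $x(A)=\sum_{j\in A}x_j$. The argument of the $i$-th rectifier is

$$\theta+a\Big(V_i(x)-\sum_jx_j\Big).$$

Given a trajectory and a scale $s>0$, set $Z=e^tx/s$ and $T=\theta/(as)$.

**Definition 2.** The **output** of neuron $i$ is $z_i(t)=Z_i(t)-Z_i(0)$. Its **potential** is $V_i=V_i(Z)$, and its **input** is $J_i=V_i-z_i$. The **level** is $\Lambda=\sum_jZ_j-Te^t$. Neuron $i$ **fires** when $V_i>\Lambda$.

Substitution gives

$$\dot z_i=a[V_i-\Lambda]_+,\qquad \dot\Lambda=\sum_j\dot z_j-Te^t,\qquad V_i-\Lambda\le Te^t. \tag{2.1}$$

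The inequality holds because $Z\ge0$ and $\gamma<1$. Outputs and potentials never decrease. We first show that the level, once rising, keeps rising.

**Lemma 1.** *Let $0<\mu\le\delta T/(an)$. If $\dot\Lambda(t_0)\ge\mu$, then $\dot\Lambda(t)\ge\mu$ for all $t\ge t_0$.*

*Proof.* The function $\dot\Lambda$ is locally Lipschitz. Let $n_+$ count the firing neurons. Since $\dot V_i\ge\dot z_i$, almost everywhere

$$\ddot\Lambda=a\sum_{i\text{ firing}}(\dot V_i-\dot\Lambda)-Te^t\ \ge\ \delta Te^t-a(n_+-1)\dot\Lambda .$$

This is positive whenever $0\le\dot\Lambda\le\mu$. ∎

Regarding the level as given, let $\Phi(J)$ be the solution of $\dot z=a[z+J-\Lambda]_+$ with $z(0)=0$. Thus $z_i=\Phi(J_i)$.

**Lemma 2.** *(a) If $J\le J'$ on $[0,t]$, then $\Phi(J')-\Phi(J)$ is nonnegative and nondecreasing there.*

*(b) While $J_i-J_j$ is constant, $g=V_i-V_j$ satisfies $|\dot g|\le a|g|$. If moreover both neurons fire, then $\dot g=ag$.*

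*Proof.* Scalar comparison gives $\Phi(J)\le\Phi(J')$, and the equation then orders the derivatives. Part (b) follows from (2.1). ∎

**Lemma 3 (Decision Lemma).** *Suppose that at some time $\dot\Lambda>0$, no non-sink fires, and sink $i$ has larger potential than every other sink. Then no non-sink fires again, and $x(t)\to\theta e_i$.*

*Proof.* The level increases from then on. The potentials of non-sinks involve only non-sinks, so by uniqueness their outputs remain constant.

Let $j\ne i$ be a sink. As long as $j$ fires, $V_i-V_j$ grows like $e^{at}$ and is at most $V_i-\Lambda\le Te^t$. Since $a>1$, neuron $j$ stops firing, and the rising level keeps it off. Hence $x_j\to0$ for all $j\ne i$, and $\dot x_i=-x_i+[\theta+o(1)]_+$. ∎

**Lemma 4.** *Let $\omega\ge0$, put $M=\max_iV_i(\omega)$, and suppose $T=\sum_j\omega_j-M>0$. Put $s=\theta/(aT)$. For $B\ge s$, the trajectory from $B\omega$ decays radially to $s\omega$ with no neuron firing.*

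*Proof.* At $r\omega$ with $r\ge s$, every rectifier argument is at most $\theta-arT\le0$. ∎

For almost every $\omega\in[0,1]^n$, the outcome from $B\omega$ is therefore the same for all large $B$. By dominated convergence, the limit $\mathcal F_i$ exists.

# Chapter 3 | Bias Near the Saddle Point

For two sinks, [2, Chapter 5] finds that the linear system at the saddle has stable manifold $V_1(x)=V_2(x)$, and conjectures that this approximates the true boundary nearby. It is exactly the boundary, and the same description works for any number of sinks. A related invariant hyperplane appears for chain networks in [5].

**Theorem 1.** *For every DAG there is a neighborhood of $x^*$ in which the following holds: if $V_i(x)>V_j(x)$ for all sinks $j\ne i$, then $x\in\mathcal B_i$. Consequently, for all sufficiently small balls,*

$$\mathcal L_i=\Pr\Big(i=\operatorname*{arg\,max}_{1\le l\le k}\Big(Y_l+\gamma\sum_{j\to l}|Y_j|\Big)\Big),$$

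*where $Y_1,\dots,Y_n$ are independent standard Gaussians. If $k=2$, then $\mathcal L_1-\mathcal L_2$ has the sign of $\operatorname{indeg}(1)-\operatorname{indeg}(2)$.*

*Proof.* At $x^*$ each sink has rate $c=\theta/(1+(k-1)a)$. Each non-sink has rectifier argument $\theta-akc=-\delta c<0$. With $s=1$, we have $\dot\Lambda(0)=kc-\theta/a=\delta c/a>0$. Both inequalities persist nearby, so Lemma 3 applies at time zero.

For $x$ uniform in the nonnegative part of a small ball, $x-x^*$ has the same distribution of directions as $(Y_1,\dots,Y_k,|Y_{k+1}|,\dots,|Y_n|)$. Ties have probability zero, which proves the formula.

For $k=2$, common in-neighbors cancel. Equal numbers of remaining in-neighbors give $\mathcal L_1=1/2$ by symmetry, and each further in-neighbor strictly increases its sink's probability. ∎

# Chapter 4 | Universality of the Full Basins

Local bias depends only on the edges into the sinks. The full basins have no such restriction.

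Let $G_0$ be a DAG with $k\ge2$ sinks and $d\ge1$ non-sinks, which we call **cues**. In an extension with $n$ neurons, write a point of $[0,B]^n$ as $B(\xi,\omega')$, where $\xi\in[0,1]^d$ lists the cue coordinates.

**Theorem 2 (Universality Theorem).** *Let $K_1,\dots,K_k\subseteq[0,1]^d$ be disjoint compact sets, let $\pi$ be a probability vector on the sinks, and let $\eta>0$. There are an extension $G$ of $G_0$ and a set $\Omega\subseteq[0,1]^{n-d}$ of measure at least $1-\eta$ such that, for every sink $i$ and every $B\ge\theta$,*

$$B\,(K_i\times\Omega)\subseteq\mathcal B_i\qquad\text{and}\qquad|\mathcal L_i-\pi_i|<\eta .$$

The proof uses large populations of neurons to hold the level almost constant. A population can then fire only after its input has lifted it to the level. It cannot be lifted much higher, which caps the output of the populations feeding it. Yet by (2.1) the total output must keep growing, so activity is pushed toward the sinks. We first record these constraints abstractly.

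## 4.1 Schemes

**Definition 3.** A **scheme** consists of a DAG $H$, an affine function $\ell_q(\xi)$ with integer coefficients for each node $q$, and a label in $\{1,\dots,k\}$ for each sink of $H$. Sinks of $H$ are called **terminals**. The **slack** of $q$ at $\xi$ is $r_q=\max_p\ell_p(\xi)-\ell_q(\xi)$.

A **run** at $\xi$ is a vector $u\ge0$, indexed by the nodes, such that

$$\sum_{p\to q}u_p\le r_q+1\ \text{ for all }q,\qquad \sum_{p\to q}u_p\ge r_q-1\ \text{ whenever }u_q>0 .$$

The scheme **forces** $i$ at $\xi$ if, in every run at $\xi$, all terminals with $u_q>0$ have label $i$.

Adding a common affine function to the $\ell_q$ changes no slack. We may therefore write $\ell_q=c_{q0}+\sum_jc_{qj}\xi_j$ with all $c_{qj}\ge0$. The scheme has **size** $m\ge2$ if $d$, $k$, $|H|$ and all $c_{qj}$ are at most $m$.

**Proposition 1.** *There are constants $C,c>0$ with the following property. Given $G_0$, a scheme of size $m$, and an integer $N\ge m^C$, one can construct in time polynomial in $N$ an extension with $n\le Cm^2N$ neurons. For this extension there is a set $\Omega$ of measure at least $1-Cme^{-cN/m^2}$ such that*

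$$\text{the scheme forces $i$ at $\xi$}\quad\Longrightarrow\quad B(\xi,\omega')\in\mathcal B_i\ \text{ for all }\omega'\in\Omega,\ B\ge\theta .$$

*No cue ever fires on these trajectories. The new in-neighborhoods of the sinks are disjoint, and their sizes $n_i$ may be any integers in $[mN,3mN]$.*

## 4.2 Building the Network

Put $R=4m^2N$. Choose an integer $b$ such that a sum of $b$ independent uniform variables on $[0,1]$ is at least $3/\gamma$ with probability at least $3/4$. We will also choose a large integer $\beta$ and a small $\nu\in(0,1)$, both depending only on $\varepsilon,\delta$. A *private source* of a neuron is a new source whose only edge goes to that neuron.

Add the following to $G_0$.

**Reservoir.** A set $U$ of $\beta R$ sources.

**Sensors.** Every sensor receives edges from all of $U$. The sensors form these pools:

- $S_j$ for $1\le j\le d$, with $mN$ sensors that also receive an edge from cue $j$;
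- $S_0$, with $mN$ sensors that each have two private sources;
- $S_-$, with $(d+1)mN$ sensors that have no further input;
- $S_+$, with $R$ sensors that each have $b$ private sources.

At most $R$ sensors lie outside $S_+$.

**Populations.** For each node $q$ of $H$, let $A_q$ consist of $S_+$, of $c_{qj}N$ members of $S_j$ for each $0\le j\le d$, and of enough members of $S_-$ to make $|A_q|=R+(d+1)mN$. Add a set $P_q$ of $N$ neurons with the same in-neighbors: $A_q$, all of $P_p$ for each $p\to q$, and $(m-\operatorname{indeg}_H(q))N$ members of $U$. All population neurons then have equal in-degree.

**Edges to the sinks.** Sink $i$ receives edges from $P_q$ for every terminal $q$ labelled $i$. Disjoint subsets of $U$ bring the numbers of new in-neighbors up to $n_1,\dots,n_k$.

Delete any sensor that lies in no $A_q$, together with its private sources. Let $S$ be the set of remaining sensors. The result is an extension of $G_0$, with $n\le2\beta R$ for large $\beta$. Every neuron outside $S$ has in-degree at most $2R$.

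Write $\omega=(\xi,\omega')$. Define $\Omega$ by two conditions:

1. We have $|\omega(A)-|A|/2|\le\nu N$ when $A$ is $U$, a set $A_q$, the in-neighborhood of a population, or the set of private sources of some $A_q\cap S_0$.
2. For at least half of the sensors in $S_+$, the coordinates of their private sources sum to at least $3/\gamma$.

Neither condition involves $\xi$. Hoeffding's inequality and a union bound give the stated measure of $\Omega$.

## 4.3 Proof of Proposition 1

Fix $\omega'\in\Omega$ and a point $\xi$ at which the scheme forces $i$. Take $M$ and $T$ as in Lemma 4.

A sensor $j$ has $V_j(\omega)=\gamma\omega(U)+v_j$ with $0\le v_j\le b+1$. Here $v_j\le3$ outside $S_+$, and $v_j\ge3$ on at least half of $S_+$. For large $\beta$, all other neurons have potential at most $2R+1\le M/2$, and

$$\tfrac13\gamma\beta R\le M\le\gamma\beta R,\qquad \tfrac13(1-\gamma)\beta R\le T\le2\beta R. \tag{4.1}$$

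In particular, $M/T$ lies between two positive constants depending only on $\gamma$.

We may assume $T\ge1$, so Lemma 4 applies to every $B\ge\theta$. Restart time at $s\omega$. Then $Z(0)=\omega$ and

$$\sum_jz_j=T(e^t-1)+\Lambda-M. \tag{4.2}$$

We work on $[0,t_2]$, where $t_2=\log m+C_1$ for a large constant $C_1$.

**Step 1: Confinement.** We claim that there is $E=m^{O(1)}$, independent of $N$, such that on $[0,t_2]$

$$\Lambda\ge M-E,\qquad z_j\le E,\qquad V_j\le M+E \tag{4.3}$$

for all sensors and population neurons $j$. We choose the exponent $C$ last, so that $1\le E\le\nu N\le M/64$.

If $\Lambda\le M-(b+1)-Te^{t_2}/R$, the sensors in $S_+$ alone make $\dot\Lambda>0$. This proves the lower bound on $\Lambda$. It follows that cues and new sources do not fire, so the inputs of sensors are constant.

Call $S$ and each $P_q$ a *class*. By Lemma 2(b), potentials within a class differ by at most $(b+1)e^{at}$. A class has at least $N$ members and no internal edges. So for a member $j$,

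$$\begin{aligned}\frac{d}{dt}(V_j-\Lambda)&=Te^t-\sum_{l\ne j}(1-\gamma\mathbf 1_{l\to j})\dot z_l\\&\le Te^{t_2}-a(N-1)\big(V_j-\Lambda-(b+1)e^{at_2}\big).\end{aligned}$$

Hence

$$V_j-\Lambda\le E_1:=(b+1)e^{at_2}+\frac{Te^{t_2}}{N-1}=m^{O(1)},\qquad z_j\le at_2E_1 .$$

For a sensor this gives $V_j\le M+at_2E_1$. The same holds for a population neuron none of whose in-neighbors has fired by time $t$. Otherwise, let $t'$ be the supremum of the times up to $t$ at which one of them fires. Some in-neighbor $l$ has $V_l(t')\ge\Lambda(t')$, so

$$V_j(t)\le V_j(t')+z_j(t)\le V_l(t')+E_1+at_2E_1 .$$

Induction along $H$, which has at most $m$ nodes, proves (4.3).

By Lemma 2(a), at least $R/2$ sensors in $S_+$ have output growing at least as fast as that of every sensor outside $S_+$. Every population receives all of $S_+$. Therefore

$$\dot z(S)\le3\dot z(S_+),\qquad z(S)\le3(M+E)/\gamma. \tag{4.4}$$

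**Step 2: Reading the cues.** Let $t_1$ be the first time a population neuron reaches the level, or $t_2$ if none does. Until $t_1$ only sensors fire. The level falls whenever nothing fires, so $\Lambda\le M+E$ on $[0,t_1]$. Equations (4.2) and (4.4) give

$$T(e^{t_1}-1)\le4M/\gamma .$$

Thus $t_1\le\bar t$ for a constant $\bar t$ depending only on $\gamma$. Taking $C_1>\bar t$ ensures that the level is actually reached. The neuron that reaches it has $M-E\le V_j\le M/2+z(S)$, so also

$$T(e^{t_1}-1)\ge M/3 .$$

Suppose some sensor is not firing at a time before $t_1$. Then every sensor has $\dot z_j\le a(b+1)e^{a\bar t}$. By (4.1), for large $\beta$,

$$\dot\Lambda\le2Ra(b+1)e^{a\bar t}-T\le-T/2 .$$

Sensor potentials are nondecreasing and start within $b+1$ of the level. Hence all sensors fire throughout $(2(b+1)/T,\,t_1]$. Lemma 2(b) now gives

$$z_j(t_1)=\text{const}+(e^{at_1}-1)v_j+O(1/R)\qquad(j\in S).$$

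Here and below, "const" may depend on $\omega$ but not on $j$ or $q$. The constants in $O(\cdot)$ do not depend on $\nu$.

By the definitions of $A_q$ and $\Omega$,

$$\sum_{j\in A_q}v_j=\text{const}+\gamma N\ell_q(\xi)+O(\nu N).$$

The sets $A_q$ have equal sizes, and the initial potentials of the populations agree to within $O(\nu N)$. So for $j\in P_q$,

$$V_j(t_1)=\text{const}+\kappa N\ell_q(\xi)+O(\nu N),\qquad\kappa=\gamma^2(e^{at_1}-1)\ge\gamma^3/18 .$$

The largest of these potentials equals $\Lambda(t_1)$, which is within $E$ of $M$. Therefore

$$V_j(t_1)=M-\kappa Nr_q+O(\nu N)\qquad(j\in P_q). \tag{4.5}$$

**Step 3: The outputs form a run.** The neuron that reaches the level at $t_1$ can gain at most $2E$ in potential by time $t_2$. By (4.4), the sensors produce at most $6E/\gamma$ further output.

Set $u_q=\gamma z(P_q)/(\kappa N)$, evaluated at $t_2$. Then (4.5) gives

$$V_j(t_2)=M+\kappa N\Big(\sum_{p\to q}u_p-r_q\Big)+O(\nu N)\qquad(j\in P_q).$$

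The left side is at most $M+E$. If $u_q>0$, some $j\in P_q$ has fired, and then $V_j(t_2)\ge M-E$. For small $\nu$, these are the two inequalities defining a run.

Hence no terminal population with a label other than $i$ fires on $[0,t_2]$. The sinks other than $i$ keep their initial potentials and do not fire.

**Step 4: The level escapes.** Suppose that $\Lambda\le M+E$ throughout $[0,t_2]$.

A non-terminal population feeds another population, so its output is at most $(M+E)/\gamma$. The sensors and non-terminal populations together therefore produce $O(mT)$. All remaining output in (4.2) comes from sink $i$ and its in-neighbors. Thus

$$V_i\ge\gamma T\big(e^t-O(m)\big).$$

At a time $t'=\log m+O(1)$, with the constant depending only on $\gamma$, we get $V_i-M-E\ge\gamma Te^{t'}/2$. Afterwards $\dot V_i\ge a(V_i-M-E)$. By (2.1),

$$\tfrac12\gamma Te^{t'}e^{a(t_2-t')}\le V_i(t_2)-\Lambda(t_2)\le Te^{t_2}.$$

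This is false once $t_2-t'>\delta^{-1}\log(2/\gamma)$, which we ensure by the choice of $C_1$.

So there is a time in $[0,t_2]$ at which $\Lambda>M+E$ and $\dot\Lambda>0$. At that time only sink $i$ can fire, and it does fire because $\dot\Lambda>0$. Lemma 3 completes the proof. ∎

## 4.4 Arbitrary Decision Rules and Decoy Effects

*Proof of Theorem 2.* Let $\rho>0$ be smaller than the distance between any two of the $K_i$. For each $i$, choose finitely many rational points within $\rho/4$ of $K_i$ whose $\rho/4$-balls cover $K_i$, and label them $i$. Let $H$ have these points as nodes and no edges. Put

$$\ell_q(\xi)=L\,(2q\cdot\xi-|q|^2),$$

where the integer $L>2/\rho^2$ clears denominators.

If $\xi\in K_i$ and $q$ has another label, then $r_q\ge L(9\rho^2/16-\rho^2/16)>1$. So $u_q=0$ in every run, and the scheme forces $i$ on $K_i$. Proposition 1 with large $N$ gives the inclusion.

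For the local bias we may assume that all $\pi_i>0$. We use a standard argument from discrete choice theory (see [8]). The function

$$w\mapsto\mathbb E\max_i(w_i+Y_i)-\pi\cdot w$$

is unchanged by adding a constant to all $w_i$, and it is at least $\max_iw_i-\pi\cdot w$. It therefore has a minimizer. There its gradient vanishes, which says that $w_i+Y_i$ is largest with probability $\pi_i$.

Let $\mu$ and $\sigma$ be the mean and standard deviation of $|Y_1|$. Choose

$$n_i=2mN+\big\lfloor(\sigma/\mu)\,w_i\sqrt{2mN}\big\rfloor .$$

The new in-neighborhoods are disjoint, and the old ones have bounded size. Theorem 1 and the central limit theorem give $\mathcal L_i\to\pi_i$ as $N\to\infty$. ∎

**Corollary 1.** *Let $A_1,\dots,A_k$ be a measurable partition of $[0,1]^d$ and let $\eta>0$. There is an extension in which, for all $i$ and all $B\ge\theta$, the set $B^{-1}\mathcal B_i\cap[0,1]^n$ differs from $A_i\times[0,1]^{n-d}$ in measure less than $\eta$. The pairs $(\mathcal F,\mathcal L)$ attained by extensions of $G_0$ are dense among all pairs of probability vectors.*

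*Proof.* Apply Theorem 2 to compact sets $K_i\subseteq A_i$ of nearly the same measure. ∎

In particular, a choice can be almost certain near the saddle and almost never made globally.

As in [2], we model a decoy as a non-sink source that is present or absent. A single circuit can respond in an arbitrary way to every menu of decoys.

**Corollary 2.** *Let $D$ be a set of non-sink sources of $G_0$, and let $\eta>0$. Prescribe a probability vector $\pi^A$ for each $A\subseteq D$. There is one extension $G$ such that, for every $A$, deleting the neurons in $D\setminus A$ leaves the sinks unchanged and gives $|\mathcal F_i-\pi_i^A|<\eta$ for all $i$.*

*Proof.* Add one more cue, a source with an edge to sink 1, and call its coordinate $\xi_0$. Fix a small $\eta'>0$. For each $A$, choose disjoint closed intervals $I_{A,i}\subseteq[0,1]$ of lengths at least $\pi_i^A-\eta'$. Let $K_i$ be the union over $A$ of the sets

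$$\{\xi:\ \xi_j=0\text{ on }D\setminus A,\ \ \xi_j\ge\eta'\text{ on }A,\ \ \xi_0\in I_{A,i}\}.$$

Apply the construction for Theorem 2 with error $\eta'$.

Cues never fire on these trajectories, so a cue started at zero stays at zero. The other coordinates then solve the CTLN with that cue deleted. Deleting sources creates no sinks. Thus the network for menu $A$ has

$$\mathcal F_i\ge(1-\eta')^{|D|+1}(\pi_i^A-\eta')\quad\text{for every }i.$$

Since $\sum_i\mathcal F_i\le1$, the claim follows for small $\eta'$. ∎

## 4.5 Hardness of Computing the Bias

The two-neuron basin volumes in [2] have closed forms. Unless P = NP, no efficiently computable formula gives even a rough relative estimate for general DAGs.

**Theorem 3.** *For every fixed $\rho\in(0,1)$, it is NP-hard to approximate $\mathcal F_1$ within a factor $2^{n^{1-\rho}}$ for DAGs with $n$ vertices and two sinks.*

*Proof.* Take a 3-CNF formula on $d$ variables, with three distinct variables in each clause. Let $G_0$ consist of two sinks and $d$ sources pointing to sink 1. For a clause $Q$, let $\operatorname{val}_Q(\xi)$ be the sum of $\xi_j$ over its positive literals and $1-\xi_j$ over its negative literals. Put $\mu_j=\min(\xi_j,1-\xi_j)$ and $\mu=\sum_j\mu_j$.

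The scheme has nodes $s_1,\dots,s_{d+1}$, nodes $t_j,f_j$ for $j\le d$, and one node for each clause. For each $j\le d$, its edges are

$$s_j\to t_j,\quad s_j\to f_j,\quad t_j\to s_{j+1},\quad f_j\to s_{j+1},\quad s_j\to Q\ \text{ for all }Q .$$

The terminal $s_{d+1}$ has label 1, and the clauses have label 2.

We measure slacks and runs in units of $4(d+1)$, so the tolerance in Definition 3 becomes $\tau=1/(4(d+1))$. Take $\ell_q=-r_q$, with the following slacks.

| node | $s_1$ | $s_j\ (j>1)$ | $t_j$ | $f_j$ | $Q$ |
|---|---|---|---|---|---|
| slack | $0$ | $1$ | $2-\xi_j$ | $1+\xi_j$ | $d-\frac12+\operatorname{val}_Q(\xi)$ |

Suppose a run has $u_{s_{d+1}}>0$. Then $u_{t_d}>0$ or $u_{f_d}>0$, so $u_{s_d}\ge1+\mu_d-\tau>0$. Continuing backwards gives $u_{s_j}\ge1+\mu_j-\tau$ for all $j\le d$. The upper constraint at each clause then yields $\operatorname{val}_Q\ge\mu+1/4$. A clause violated by rounding $\xi$ has $\operatorname{val}_Q\le\mu$, so the formula is satisfiable. For an unsatisfiable formula the scheme therefore forces 2 everywhere, and

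$$\mathcal F_1\le Cme^{-cN/m^2}.$$

In every run, the upper constraints at $t_j$ and $f_j$ give $u_{s_j}\le1+\mu_j+\tau$. So $u_Q>0$ implies $\operatorname{val}_Q\le\mu+3/4$. This is impossible when every coordinate of $\xi$ is within $1/(16d)$ of a satisfying assignment. For a satisfiable formula the scheme forces 1 on that box, and for large $N$,

$$\mathcal F_1\ge\tfrac12(16d)^{-d}.$$

The size $m$ is polynomial in the length of the formula, and $n=O(m^2N)$. Taking $N$ to be a sufficiently large fixed power of $m$ makes the ratio of the two bounds exceed $2^{2n^{1-\rho}}$. ∎

**Remark 1.** The exponent is nearly optimal, because always $\mathcal F_i\ge n^{-O(n)}$. To see this, take $\omega_i\ge1/2$ and all other coordinates at most $c/n$ in Lemma 4. Then $T\le c$, and the other potentials are at most $c$. While only $i$ fires, $\dot\Lambda=T(\delta e^t-a)$, so the level drops by $O(c)$ before it rises. For a small constant $c$, no other neuron fires and Lemma 3 applies.

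# Chapter 5 | Predicting the Decision from the Balanced State

A straight-line program builds an integer from $0$ and $1$ using $+$, $-$ and $\times$. The problem PosSLP asks whether this integer is positive. It captures polynomial-time computation with exact arithmetic at unit cost [9], and no polynomial-time algorithm for it is known. Under a constructive form of the radical conjecture, even a randomized one would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ [10].

**Theorem 4.** *From a straight-line program computing $v$, one can construct in polynomial time a DAG with two sinks and maximum in-degree two such that:*

1. *The trajectory from $x=0$ converges to $\theta e_1$ if $v>0$, and to $\theta e_2$ otherwise.*
2. *If $\gamma\le1/2$, the CTLN is balanced, and the same holds for the trajectory from $x_{bs}$.*

The standard parameters $\varepsilon=0.25$, $\delta=0.5$ give $\gamma=1/2$. So an efficient and always correct replacement for the prediction rule of [2] would solve PosSLP.

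We store numbers as tiny differences between two outputs. A neuron responds linearly until it switches off, and the shift in its switching time produces a product of perturbations. The use of repeated squaring to make doubly exponentially small quantities is familiar from other PosSLP reductions [11]. Our product gadget has the shape of the parity gadget of Cai, Fürer and Immerman [12], which Grohe used to simulate Boolean circuits by color refinement [13].

## 5.1 Building the Graph

Replace $v$ by $2v-1$, so that $v\ne0$. Using multiplication by $1$ and addition of $0$, rewrite the program as a circuit with stages $0,\dots,m$ and at most $m$ gates per stage. Stage 0 holds the constants $0$ and $1$. Every later gate computes $v_1v_2\pm v_3v_4$ from the preceding stage. By padding, we may assume that $m$ exceeds any required constant.

A **pair** $p=(p^+,p^-)$ consists of two neurons in one layer. Its **signal** is $z_{p^+}-z_{p^-}$. We combine pairs $p,q$ into a pair $r$ in three ways.

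- In the *sum*, $r^\pm$ has in-neighbors $p^\pm,q^\pm$.
- In the *difference*, $r^\pm$ has in-neighbors $p^\pm,q^\mp$.
- The *product* uses two layers. First come four neurons $w^{st}$ with in-neighbors $p^s,q^t$. Then $r^+$ receives from $w^{++},w^{--}$, and $r^-$ receives from $w^{+-},w^{-+}$.

A gate therefore occupies three layers.

Begin with a path $c_0\to\dots\to c_L$, where $L=m^3$. Layer 0 is a pair $p_0$ with $c_L\to p_0^+$ and $c_{L-1}\to p_0^-$. Append $2m$ gates $p_{b+1}=p_bp_b+p_bp_b$. Then append the circuit, representing $1$ by $p_{2m}$ and $0$ by $(p_{2m}^-,p_{2m}^-)$. If $r$ is the output pair, let sink 1 receive twice from $r^+$ and sink 2 twice from $r^-$. The sinks form layer $D=9m+1$.

To remove repeated edges, make two copies of every neuron in layers $0,\dots,D-1$. Each neuron in layers $1,\dots,D$ takes its first input from a first copy and its second input from a second copy. Finally, delete all neurons with no path to layer $D$. The graph has two sinks, in-degree at most two, and $n=O(m^3)$.

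Define $y_j=1-\gamma\sum_{l\to j}y_l$ recursively. This is the localized path polynomial of [2] evaluated at $-\gamma$. If $\gamma\le1/2$, induction gives $0\le y_j\le1$. The first two vertices of the path give $\sum_jy_j>1$. Since $V_j(y)=1$ for all $j$, the unique balanced state is

$$x_{bs}=\frac{\theta\,y}{a\,(\sum_jy_j-1)}\ \ge0 .$$

## 5.2 The Order of Switching

At either initial state all potentials are equal. Take $T=1$, and subtract the common initial potential from every $V_j$ and from $\Lambda$. Then $J_j=\gamma\sum_{l\to j}z_l$. We have $\Lambda(0)=0$ at $x_{bs}$ and $\Lambda(0)=-1$ at $x=0$. In both cases

$$V_j-\Lambda\le e^t-1-\Lambda(0)\le e^t .$$

Put $t_*=1/(4an)$. On $[0,t_*]$, equation (2.1) gives $\dot\Lambda\le-1/2$ in the first case and $\dot\Lambda\le2an$ in the second. Either way,

$$\Lambda(t)\le-t/2\qquad(0\le t\le t_*). \tag{5.1}$$

Throughout, $\Lambda$ is the true level of the whole network, and $\Phi$ is defined from it. Put $\chi_0=\Phi(0)$ and $\chi_{j+1}=\Phi(\gamma\chi_j)$. The outputs of $c_j$, $p_0^-$ and $p_0^+$ are $\chi_j$, $\chi_L$ and $\chi_{L+1}$. Define reference inputs

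$$I_0=\gamma\chi_L,\qquad I_1=2\gamma\chi_L,\qquad I_{\ell+1}=2\gamma\Phi(I_\ell)\quad(\ell\ge1).$$

Lemma 2 gives

$$0\le\gamma\chi_0\le\dots\le\gamma\chi_L=I_0\le I_1\le\dots\le I_D, \tag{5.2}$$

and every neuron in layer $\ell\ge1$ has input at least $I_\ell$. Let $U_\ell=I_\ell+\Phi(I_\ell)$. Let $\tau_\ell$ be the first positive time at which $U_\ell=\Lambda$, or $\infty$ if there is none.

**Lemma 5.** *The response to each input in (5.2) is constant after its potential first returns to the level. Moreover,*

$$\tau_{D-1}=O(m\log m),\qquad\tau_{\ell+1}-\tau_\ell\ge m^{-O(m)}\quad(0\le\ell<D),$$

*and $\dot\Lambda\ge m^{-O(1)}$ on $[\tau_0,\infty)$.*

*Proof.* By (5.1), a return occurs after $t_*$, at a time when $\Lambda\ge0>\Lambda(t_*)$. By Lemma 1 the level increases from then on. Each nonzero input in (5.2) is a multiple of the response to an earlier one, whose return comes no later. The first claim follows by induction.

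Let $g_\ell=U_{\ell+1}-U_\ell$ for $\ell<D$. Both $I_{\ell+1}-I_\ell$ and $\Phi(I_{\ell+1})-\Phi(I_\ell)$ are nondecreasing. On $[0,t_*]$ we have $\dot g_0\ge\gamma at/2$ and $\dot g_\ell\ge2\gamma ag_{\ell-1}$. Hence $g_\ell(t_*)\ge m^{-O(m)}$.

Before $\tau_\ell$ we have $\dot g_\ell\ge ag_\ell$. Comparison with an actual neuron of layer $\ell+1$ also gives $g_\ell\le U_{\ell+1}-\Lambda\le e^t$ there. Since $a>1$, this forces $\tau_\ell=O(m\log m)$.

Between $\tau_\ell$ and $\tau_{\ell+1}$ the level rises by at least $g_\ell(t_*)$, at speed at most $ane^t$. This bounds the gaps from below.

Finally, the level rises by at least $t_*/2$ on $[t_*,\tau_0]$. The mean value theorem and Lemma 1 give the last claim. ∎

## 5.3 Multiplication at a Threshold Crossing

Put $\bar t=\tau_{D-1}+2$. Choose $m^{-O(m)}\le\Delta\le1$ with $3\Delta$ no larger than any gap in Lemma 5, and put $\sigma_\ell=\tau_\ell+\Delta$.

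For $\ell<D$, let $X_\ell$ be the subspace of $L^1[0,\bar t\,]$ consisting of functions that are constant after $\sigma_\ell$. We extend such an $f$ by its final value $f(\infty)$, and note that $|f(\infty)|\le\|f\|$. Define

$$\alpha(f)=a\int_0^\infty e^{-as}f(s)\,ds,\qquad\text{so that }|\alpha(f)|\le(a+1)\|f\| .$$

Call $f$ **positive** if it is nonzero, nonnegative and nondecreasing.

**Lemma 6.** *There is $K=m^{O(m)}$ such that $\alpha(f)\ge\|f\|/K$ for every positive $f\in X_{D-1}$. For each $1\le\ell<D$ there is a $C^2$ map $\Psi_\ell$ from the ball of radius $1/K$ about $I_\ell$ in $X_{\ell-1}$ into $X_\ell$ such that:*

*(a) $\Psi_\ell(J)=\Phi(J)$ whenever $J$ is continuous and $J\ge I_\ell$.*

*(b) The norms of $\Psi_\ell'$ and $\Psi_\ell''$, and the Lipschitz constant of $\Psi_\ell''$, are at most $K$.*

*(c) If $f$ is positive, so are $\Psi_\ell'(J)f$ and $\Psi_\ell''(J)[f,f]$. Their norms are at least $\|f\|/K$ and $\|f\|^2/K$, respectively.*

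*Proof.* Let $w_J$ solve the linear equation $\dot w=a(w+J-\Lambda)$ with $w(0)=0$. Changing $J$ by $f\in X_{\ell-1}$ changes $w_J$ by

$$\hat f(t)=a\int_0^te^{a(t-s)}f(s)\,ds,\qquad\text{and}\qquad f+\hat f=e^{at}\alpha(f)\ \text{ for }t\ge\sigma_{\ell-1}. \tag{5.3}$$

After $\sigma_{\ell-1}$ we have $\ddot w=a\dot w-a\dot\Lambda$. Also $\dot w_{I_\ell}(\tau_\ell)=0$. So for $t\ge\sigma_{\ell-1}$,

$$\dot w_J(t)=ae^{at}\big(\alpha(J-I_\ell)-F(t)\big),\qquad F(t)=\int_{\tau_\ell}^te^{-as}\dot\Lambda(s)\,ds .$$

Lemma 5 gives $F'\ge m^{-O(m)}$ on $[\tau_0,\bar t\,]$. For a suitable $K$, the equation $F(\tau)=\alpha(J-I_\ell)$ therefore has a unique root $\tau=\tau(J)$ there, within $\Delta$ of $\tau_\ell$. Define

$$\Psi_\ell(J)(t)=w_J(\min(t,\tau)).$$

If $J\ge I_\ell$, a neuron with input $J$ fires throughout $(0,\tau_\ell)$. Its output follows $w_J$ until time $\tau$. After that its input is constant and the level rises, so it stays off. This proves (a).

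The function $\Psi_\ell(J)-w_J$ vanishes before $\sigma_{\ell-1}$ and afterwards equals

$$a\int_{\sigma_{\ell-1}}^te^{as}\big[F(s)-\alpha(J-I_\ell)\big]_+\,ds .$$

It depends on $J$ only through the number $\alpha(J-I_\ell)$. Its derivative with respect to that number is $-[e^{at}-e^{a\tau}]_+$. Differentiating once more in $L^1$, and using (5.3), we obtain

$$\Psi_\ell'(J)f=\hat f(\min(t,\tau)),\qquad\Psi_\ell''(J)[f,g]=\frac{ae^{2a\tau}}{\dot\Lambda(\tau)}\,\alpha(f)\,\alpha(g)\,\mathbf 1_{t>\tau}.$$

By (2.1), $\dot\Lambda$ and its Lipschitz constant are at most $m^{O(m)}$ on $[0,\bar t\,]$. The map $\tau\mapsto\mathbf 1_{t>\tau}$ is 1-Lipschitz into $L^1$. This proves (b).

For positive $f$ we have $f(\infty)\ge\|f\|/\bar t$ and $\alpha(f)\ge e^{-a\bar t}f(\infty)$. Since $\tau\ge\sigma_{\ell-1}+\Delta$, we also have $\hat f(\tau)\ge a\Delta f(\infty)$. These bounds prove (c) and the first claim. ∎

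## 5.4 Proof of Theorem 4

**Step 1: A small signal.** Put $d_0=\chi_0$ and $d_j=\chi_j-\chi_{j-1}$. Then $d_0\le ae^{at}$ and $0\le\dot d_j\le a(d_j+\gamma d_{j-1})$. By induction,

$$d_j(t)\le ae^{at}\frac{(a\gamma t)^j}{j!}.$$

On $(0,t_*]$ we also have $\dot d_j\ge a\gamma d_{j-1}>0$. So the signal $d_{L+1}$ of $p_0$ is positive. Its norm is at most $2^{-L}$, because $L=m^3$ and $\bar t=O(m\log m)$.

Induction with Lemma 6 shows that every input in layer $\ell$ lies within $(2K)^\ell2^{-L}$ of $I_\ell$. This is less than $1/K$, since $(2K)^D=2^{O(m^2\log m)}$. Thus $\Psi_\ell$ gives the exact output of every neuron in layer $\ell$, for $1\le\ell<D$.

**Step 2: One gate.** Consider a gate in layers $\ell,\ell+1,\ell+2$ with incoming signals $h_1,\dots,h_4$. In its first product, let $J$ be the input of $w^{--}$. Then

$$z_{w^{++}}+z_{w^{--}}-z_{w^{+-}}-z_{w^{-+}}=\gamma^2\int_0^1\!\!\int_0^1\Psi_\ell''(J+s\gamma h_1+s'\gamma h_2)[h_1,h_2]\,ds\,ds' .$$

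Apply the fundamental theorem of calculus in each of the next two layers. The outgoing signal is exactly

$$Q(h_1,h_2)\pm\widetilde Q(h_3,h_4), \tag{5.4}$$

where both bilinear maps have the form

$$\gamma^4\,\overline{\Psi'_{\ell+2}}\circ\overline{\Psi'_{\ell+1}}\circ\overline{\Psi''_\ell}.$$

Each bar denotes an average over convex combinations of actual inputs in that layer.

**Step 3: Repeated squaring.** By (5.4) and Lemma 6, the signal of every $p_b$ is positive, and its norm $\eta_b$ satisfies $\eta_{b+1}\le2K^3\eta_b^2$. Since $2K^3\eta_0\le1/2$, the signal $f_0$ of $p_{2m}$ has

$$0<\|f_0\|\le2^{-4^m}.$$

**Step 4: Evaluating the circuit.** Form new reference inputs for the remaining layers by replacing the output of $p_{2m}^+$ with that of $p_{2m}^-$ and propagating through the maps $\Psi_\ell$. This gives one reference input per layer. It lies in the domain of $\Psi_\ell$ by the estimate of Step 1. Every actual input is within

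$$\varrho=(2K)^D\,2^{-4^m}$$

of the new reference for its layer.

Let $Q_b$ be the bilinear map of Step 2 from stage $b$ to stage $b+1$, with all derivatives evaluated at these references. By Lemma 6(b), the actual maps in (5.4) differ from $Q_b$ in norm by at most $3K^3\varrho$. Define $f_{b+1}=Q_b(f_b,f_b)$. By Lemma 6(c), every $f_b$ is positive and

$$\|f_{b+1}\|\ge\gamma^4K^{-3}\|f_b\|^2 .$$

The integers at stage $b$ have absolute value at most $M_b=2^{2^b-1}$, and $M_{b+1}=2M_b^2$. Let $\epsilon_b$ be the least number such that every gate of stage $b$, with integer value $u$ and signal $h$, satisfies

$$\|h-uf_b\|\le\epsilon_bM_b\|f_b\| .$$

Then $\epsilon_0=0$. As long as $\epsilon_b\le1$, bilinearity in (5.4) gives

$$\epsilon_{b+1}\le\gamma^{-4}K^6(3\epsilon_b+12\varrho).$$

Hence $\epsilon_b\le2^{O(m^2\log m)-4^m}$ for all $b\le m$. For large $m$, the output signal $h$ therefore satisfies

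$$|\alpha(h)-v\,\alpha(f_m)|\le(a+1)\,\epsilon_mM_m\|f_m\|<\|f_m\|/K\le\alpha(f_m).$$

Since $v$ is a nonzero integer, $\alpha(h)$ has the sign of $v$.

**Step 5: The decision.** At time $t=\sigma_{D-1}$ no non-sink fires, and $\dot\Lambda>0$. Both sinks have fired throughout $(0,t]$, because $t<\tau_D$. Their inputs differ by $2\gamma h$, so (5.3) gives

$$V_1-V_2=2\gamma e^{at}\alpha(h).$$

Lemma 3 selects sink 1 if $v>0$ and sink 2 if $v<0$. ∎

# Chapter 6 | Conclusions and Open Questions

The three measures of bias behave very differently. Local bias is determined by the edges into the sinks. The full basins can approximate any rule on the cues, and can do so with any local bias. Exact prediction from the balanced state is PosSLP-hard when $\gamma\le1/2$.

These results have limits. The universal networks are large and contain neurons of high in-degree. Theorem 3 concerns relative error, so it does not obstruct estimating large basins by sampling. The differences that decide the outcome in Theorem 4 are doubly exponentially small, so that theorem says nothing about prediction under noise or on typical graphs.

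### Open Questions

**Question 1:** Does Theorem 2 hold with bounded in-degree, and which dependences on the initial rates of the sinks can be realized?

Our construction needs large populations to hold the level fixed. It reads cues through their outgoing edges, which sinks do not have.

**Question 2:** Is prediction from the balanced state PosSLP-hard on balanced CTLNs when $\gamma>1/2$?

The restriction on $\gamma$ enters only to keep $x_{bs}$ well defined and nonnegative.

**Question 3:** On large random DAGs, does the global bias usually favor the same sink as the local bias?

Corollary 1 excludes any nontrivial robust relation valid for all graphs, but leaves room for one that holds on average.
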